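\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hg}{\widehat g}
\newcommand{\whm}{\widehat m}
\newcommand{\hM}{\widehat M_n}
\newcommand{\md}{m_n^{\diamond}}
\newcommand{\hpen}{\widehat{\mathrm{pen}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf An elementary proof of the adaptive risk bound\\ in circular functional linear models.}
\author{Claude}
\date{Autonomous unpublished manuscript}

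\begin{document}
\maketitle

\begin{abstract}
We study the orthogonal series estimator of Comte and Johannes for the slope function in a circular functional linear model. Its dimension is selected with a random penalty from a random collection of models. We give a short, self-contained proof of their risk bound, for the same estimator and the same penalty, with moments of order 20 in place of 28. The proof uses neither Talagrand's inequality nor a truncation of the data. It writes the error through a single centered vector and compares the squared norm of that vector with a Gaussian quadratic form. The original proof uses a fourth moment bound that is not among its hypotheses. Ours does without it, at the cost of a larger constant in the remainder of order $1/n$, and an example shows that some such enlargement is necessary.
\end{abstract}

\noindent\emph{Keywords:} Functional linear regression; model selection; Gaussian symmetrization.\\
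\emph{AMS subject classifications:} Primary 62G05; secondary 62J05, 60E15.

\section{Introduction}
The functional linear model is the basic tool for regressing a real response $Y$ on a random curve $X$ (see \citet{RS05} for applications). It reads
\begin{equation}\label{model}
Y=\int_0^1\beta(t)X(t)\,dt+\sigma\varepsilon,\qquad\sigma>0,
\end{equation}
where $X$ is a centered random element of $L^2[0,1]$ with $\Ex\|X\|^2<\infty$, and $\varepsilon$ is centered, has variance one and is uncorrelated with $X$. The slope $\beta$ is to be recovered from independent copies $(Y_1,X_1),\dots,(Y_n,X_n)$ of $(Y,X)$.

In the circular model the covariance operator of $X$ is diagonal in the trigonometric basis $(\varphi_j)_{j\ge1}$, with unknown eigenvalues $\lambda_j>0$. Write $[f]_j:=\langle f,\varphi_j\rangle$. The relation $\Ex Y[X]_j=\lambda_j[\beta]_j$ suggests the estimator
\begin{equation}\label{est}
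\hb_m:=\sum_{j=1}^m\frac{[\hg]_j}{\hl_j}\ind\{\hl_j\ge1/n\}\,\varphi_j,\qquad
[\hg]_j:=\frac1n\sum_{i=1}^nY_i[X_i]_j,\qquad \hl_j:=\frac1n\sum_{i=1}^n[X_i]_j^2 .
\end{equation}
Its error is measured in a weighted norm $\|f\|_\omega^2:=\sum_j\omega_j[f]_j^2$. \citet{J09} showed that $\hb_m$ is rate optimal over ellipsoids for a value of $m$ that depends on the ellipsoid and on the eigenvalues. \citet{CJ09}, hereafter CJ, select $m$ from the data by penalization in the sense of \citet{BBM99}. Their main result, Theorem 4.1, bounds the risk of the resulting estimator. All our references to CJ are to the arXiv version.

The proof in CJ builds on the one for a known degree of ill-posedness. It truncates the observations and splits the empirical process into three parts. The first is treated by the inequality of \citet{T96}, the second by tail estimates and the third by moment bounds for $1/\hl_j$. The risk is then bounded separately on three events. A more economical scheme, which starts from a deterministic inequality for the selected estimator, was used later by \citet[Lemma 2.1]{CJ12} and \citet[Lemma 3.1]{JS12}. Both papers work with a contrast of Lepski type. The first assumes independent errors and dimensions up to $n^{1/4}$, and the second a Gaussian sequence model, so neither contains the theorem of CJ. Model selection for the prediction error is studied by \citet{BR15} in the circular case and by \citet{BMR13} beyond it.

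Our aim is a direct proof of the theorem of CJ. From \citet{CJ12} and \citet{JS12} we borrow the plan of combining a deterministic inequality with one favorable event; Lemma \ref{lem:det} is a variant of their lemma. Two observations then shorten the stochastic part. First, we never separate the error in $\hg$ from the error in $\hl$. The residual $[\hg]_j-\hl_j[\beta]_j$, familiar from least squares and from \citet{CaJ10}, is already a centered empirical mean, and it controls the loss both on and off the favorable event. Second, Gaussian symmetrization turns the squared norm of the normalized residuals into a quadratic form $Z^t\widehat AZ$, where $Z$ is standard normal and $\widehat A$ is an empirical covariance matrix. Given $Z$, this form is an average of independent \emph{real} variables, and a fourth moment computation suffices to replace $\widehat A$ by its expectation. What is left is a weighted chi-square variable.

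The second observation is Lemma \ref{lem:dev}, an inequality of Fuk--Nagaev type. Sharper inequalities of this type are known. \citet{EL08} derive one in Banach spaces from a version of Talagrand's inequality, truncation and the Hoffmann-J{\o}rgensen inequality. The martingale inequality of \citet{MF25} has the total variance in the exponent, whereas we need the largest directional variance. The ingredients of our lemma are classical: see \citet{LT91} for symmetrization and \citet{LM00} for Gaussian quadratic forms. Our contribution is their combination into a short and complete proof.

Section \ref{sec:back} fixes the assumptions. Section \ref{sec:main} states the risk bound and discusses the constant in its remainder term, where the statement in CJ needs a qualification. The proofs are in the Appendix.

\section{Background and basic assumptions}\label{sec:back}
\paragraph{The circular model.} The regressor is $1$-periodic and second order stationary, with a strictly positive covariance operator. The eigenfunctions are then $\varphi_1\equiv1$, $\varphi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\varphi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$, and $\sum_j\lambda_j=\Ex\|X\|^2$. With $\sigma_Y^2:=\operatorname{Var}(Y)=\sum_j\lambda_j[\beta]_j^2+\sigma^2$ we put
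\[
U:=Y/\sigma_Y,\qquad V_j:=[X]_j/\sqrt{\lambda_j},\quad j\ge1 .
\]
Circularity enters the proof only through the fact that the $V_j$ are orthonormal in $L^2(P)$.

\paragraph{Moment conditions.} We assume that for some $\eta,\xi\ge1$ and all $j\ge1$
\begin{equation}\label{mom}
\Ex U^4\le\eta,\qquad\Ex V_j^4\le\eta,\qquad\Ex U^{20}\le\xi,\qquad\Ex V_j^{20}\le\xi .
\end{equation}
CJ assume the same with $28$ in place of $20$, which implies \eqref{mom}. For comparison with their constants we shall also refer to the condition
\begin{equation}\label{dir}
\Ex\Bigl(\sum_{j=1}^mz_jV_j\Bigr)^4\le\eta\qquad\text{for all $m\ge1$ and all unit vectors }z\in\R^m.
\end{equation}
It holds when $X$ is Gaussian, but it is not one of our assumptions.

\paragraph{Regularity conditions.} The slope lies in an ellipsoid $\mathcal F_\gamma^\rho:=\{f:\sum_j\gamma_j[f]_j^2\le\rho\}$, $\rho>0$.
\begin{assumption}\label{ass:reg}
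The weights $\omega_j$ and $\gamma_j$ are positive, $\omega_1=\gamma_1=1$, and both $1/\gamma_j$ and $\omega_j/\gamma_j$ are non increasing and tend to zero.
\end{assumption}
\noindent For $\beta\in\mathcal F_\gamma^\rho$ and $\beta_m:=\sum_{j\le m}[\beta]_j\varphi_j$ this gives
\begin{equation}\label{bias}
\|\beta\|_\omega^2\le\rho,\qquad\|\beta-\beta_m\|_\omega^2\le\rho\,\omega_m/\gamma_m,\qquad\sigma_Y^2\le\rho\Ex\|X\|^2+\sigma^2 .
\end{equation}

\section{Model selection with unknown degree of ill-posedness}\label{sec:main}
All definitions in this section, up to Theorem \ref{th}, are those of CJ. Let
\[
\Delta_m:=\max_{j\le m}\frac{\omega_j}{\lambda_j},\quad
\kappa_m:=\max_{j\le m}\frac{\omega_j\vee1}{\lambda_j},\quad
L_m:=\frac{\log(\kappa_m\vee(m+2))}{\log(m+2)},\quad
\delta_m:=m\Delta_mL_m .
\]
Thus $L_m\ge1$ and $\Delta_m\le(m+2)^{L_m}$. The risk bound involves a constant $\Sigma$ such that
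\begin{equation}\label{sum}
\sum_{m\ge1}\Delta_m\exp\Bigl(-\frac{\delta_m}{6\Delta_m}\Bigr)\le\Sigma .
\end{equation}
Let $M_n$ be the largest $M\le n$ with $\delta_M\le\delta_1n(\omega_M\wedge1)$, and let $N_n$ be the largest $N\le n$ with $\max_{j\le N}\omega_j\le n$.

\begin{assumption}\label{ass:n}
At the sample size $n\ge2$ under consideration,
\begin{itemize}
\item[(i)] $\lambda_m\ge\dfrac2n$ for $m\le M_n$, and $\dfrac{\lambda_m}{m(\omega_m\vee1)}\le\dfrac{\log n}{2n}$ for $m>M_n$;
\item[(ii)] the integer $\md\ge1$ and the number $c\ge1$ satisfy
\[
\frac1c\le\frac{\gamma_{\md}\delta_{\md}}{n\,\omega_{\md}}\le c\qquad\text{and}\qquad
\min_{m\le\md}\frac{\lambda_m}{m(\omega_m\vee1)}\ge\frac{2\log n}{n};
\]
\item[(iii)] $M_n\le N_n$.
\end{itemize}
\end{assumption}

\begin{rem}
Assumption 4.1 of CJ asks for these conditions at every $n\ge1$. The value $n=1$ has to be excluded, since (i) cannot hold when $\log n=0$. We need the conditions only at the sample size at which the bound is claimed.\hfill$\square$
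\end{rem}

\subsection{Definition of the estimator}
Define $\widehat\Delta_m$, $\widehat\kappa_m$, $\widehat L_m$ and $\widehat\delta_m$ by the formulas above, with $\hl_j^{-1}\ind\{\hl_j\ge1/n\}$ in place of $\lambda_j^{-1}$. The penalty and the largest admissible dimension are
\[
\hpen(m):=1920\,\sigma_Y^2\eta\,\frac{\widehat\delta_m}{n},\qquad
\hM:=\max\Bigl\{M\le N_n:\frac{\hl_M}{M(\omega_M\vee1)}\ge\frac{\log n}n\Bigr\},
\]
with $\hM:=1$ if the set is empty. As in CJ, $\sigma_Y^2$ and $\eta$ are treated as known. Their contrast takes the value $-\|\hb_m\|_\omega^2$ at $\hb_m$, so the adaptive estimator is $\hb_{\whm}$ with
\begin{equation}\label{sel}
\whm\in\operatorname*{arg\,min}_{1\le m\le\hM}\bigl\{-\|\hb_m\|_\omega^2+\hpen(m)\bigr\}.
\end{equation}

\subsection{The upper bound}
\begin{theo}\label{th}
Consider an $n$-sample from the circular model \eqref{model}, and let Assumptions \ref{ass:reg} and \ref{ass:n} hold. Put $\tau_m:=\sqrt{\xi m}$. Then
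\begin{equation}\label{Sigma}
\Sigma:=\sum_{m\ge1}\tau_m\Delta_m\exp\Bigl(-\frac{\delta_m}{6\tau_m\Delta_m}\Bigr)
\end{equation}
is finite and satisfies \eqref{sum}. There is a numerical constant $C$ such that, with $K:=C(\eta\Sigma+\xi)$, for every $\beta\in\mathcal F_\gamma^\rho$ for which \eqref{mom} holds,
\begin{multline}\label{bound}
\Ex\|\hb_{\whm}-\beta\|_\omega^2\le C\,\frac{\omega_{\md}}{\gamma_{\md}}\bigl(\rho+c\,\eta\,[\rho\Ex\|X\|^2+\sigma^2]\bigr)\\
+\frac Kn\,[\rho\Ex\|X\|^2+\sigma^2]\,[1+\delta_1+\rho]\,[1+(\Ex\|X\|^2)^2].
\end{multline}
If \eqref{dir} holds as well, the same is true with $\tau_m:=1$, and hence with every $\Sigma$ satisfying \eqref{sum}.
\end{theo}

\begin{rem}
Inequality \eqref{bound} is the bound of Theorem 4.1 in CJ. The constant $K$ does not depend on $n$, $\beta$, $\gamma$, $\rho$ or $\sigma$. The bound is therefore uniform over the ellipsoid, and every rate of convergence derived from their theorem follows from Theorem \ref{th} in the same way.\hfill$\square$
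\end{rem}

\subsection{The constant in the remainder term}
CJ state that $K$ depends only on $\eta$, $\xi$, $\delta_1$ and a constant $\Sigma$ satisfying \eqref{sum}. Under their hypotheses, Theorem \ref{th} proves this for the particular constant \eqref{Sigma}. Under \eqref{dir} it proves it for the smallest one. The argument of CJ also works with the smallest one, but it uses \eqref{dir}, in the last step of the variance bound in the proof of their Lemma A.2. Moment bounds on the individual $V_j$ do not imply \eqref{dir}, and the next assertion shows that no other argument can bridge the difference. It plays no part in the proof of Theorem \ref{th}.

\begin{prop}\label{prop}
Let $\Sigma_0$ denote the series on the left of \eqref{sum}. Without \eqref{dir}, there are no numerical constant $C$ and function $K=K(\Sigma,\eta,\xi,\delta_1)$ for which \eqref{bound} holds whenever $\Sigma\ge\Sigma_0$. This remains so if \eqref{mom} is required with $28$ in place of $20$ and Assumption \ref{ass:n} is required for all $n\ge2$ with the same $c$.
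\end{prop}

\paragraph{Conclusion.} The adaptive risk bound in the circular model follows from Jensen's inequality, the Laplace transform of a chi-square variable and moments of real empirical means. The argument applies unchanged to any regressor whose eigenfunctions are known. We do not know the smallest order of moments under which \eqref{bound} holds.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{th}}
Below, $C$ is a numerical constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. For i.i.d.\ real variables $\zeta_i$ and $k\in\{4,8,10\}$ we have
\begin{equation}\label{MZ}
\Ex\Bigl(\frac1n\sum_{i=1}^n(\zeta_i-\Ex\zeta_i)\Bigr)^k\le Cn^{-k/2}\,\Ex\zeta_1^k .
\end{equation}
Indeed, when the $k$-th power of the sum is expanded, a product has mean zero if some index occurs in it exactly once. At most $Cn^{k/2}$ products remain, and by H\"older's inequality each has mean at most $2^k\Ex\zeta_1^k$. Apart from \eqref{MZ} we use Lemmas \ref{lem:det} and \ref{lem:dev}, which are proved at the end of this subsection.

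The $m$-th term of \eqref{Sigma} dominates that of \eqref{sum}, because $\tau_m\ge1$, and it is at most
\begin{equation}\label{term}
\tau_m\bigl[(m+2)\,e^{-m/(6\tau_m)}\bigr]^{L_m}.
\end{equation}
For large $m$ the bracket is below one, so the exponent $L_m\ge1$ can be dropped. Hence $\Sigma<\infty$ for both choices of $\tau_m$.

\paragraph{The residuals.} Let $b_j:=\Ex UV_j=\sqrt{\lambda_j}[\beta]_j/\sigma_Y$, so that $\sum_jb_j^2\le1$. The variables
\[
W_j:=UV_j-b_jV_j^2
\]
are centered. Let $T_j$ be $\sqrt n$ times the empirical mean of $W_j$. Then $[\hg]_j-\hl_j[\beta]_j=\sigma_Y\sqrt{\lambda_j/n}\;T_j$, and so, whenever $\hl_j\ge1/n$,
\begin{equation}\label{id}
\omega_j\Bigl(\frac{[\hg]_j}{\hl_j}-[\beta]_j\Bigr)^2=\frac{\sigma_Y^2}{n}\,\frac{\omega_j\lambda_j}{\hl_j^2}\,T_j^2 .
\end{equation}
Fix $m$ and write $V=(V_j)_{j\le m}$ and $W=(W_j)_{j\le m}$. By \eqref{mom}, $\Ex W_j^2\le4\eta$ and $\Ex W_j^8\le2^8\xi$. Hence $\Ex|W|^2\le4\eta m$ and $\Ex|W|^8\le2^8\xi m^4$. For a unit vector $z$ we have $\Ex\langle z,V\rangle^2=1$, and the Cauchy--Schwarz inequality gives
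\[
\Ex U^2\langle z,V\rangle^2\le\Ex\bigl[U^2|V|\cdot|\langle z,V\rangle|\bigr]\le(\Ex U^4|V|^2)^{1/2}\le\sqrt{\xi m}.
\]
Under \eqref{dir} the left side is also at most $(\Ex U^4\,\Ex\langle z,V\rangle^4)^{1/2}\le\eta$. In both cases it is at most $\eta\tau_m$. Since $(\sum_jz_jb_jV_j^2)^2\le\sum_jz_j^2V_j^4$, we obtain $\Ex\langle z,W\rangle^2\le2\eta\tau_m+2\eta\le4\eta\tau_m$.

Apply Lemma \ref{lem:dev} with $H=4\eta mL_m$ and $v=4\eta\tau_m$, multiply by $\Delta_m$ and sum over $m$. This yields
\begin{equation}\label{dev}
\begin{split}
\sum_{m=1}^{M_n}\Delta_m\,\Ex\Bigl(\sum_{j\le m}T_j^2-32\pi\eta\,mL_m\Bigr)_+
&\le C\sum_{m=1}^{M_n}\Bigl(\eta\tau_m\Delta_me^{-mL_m/(4\tau_m)}+\xi\,\frac{m\Delta_m}{n^2}\Bigr)\\
&\le C(\eta\Sigma+\xi\delta_1),
\end{split}
\end{equation}
where we used $M_n\le n$ and $m\Delta_m\le\delta_{M_n}\le\delta_1n$.

\paragraph{The risk on a favorable event.} Let $\Omega:=\{|\hl_j/\lambda_j-1|\le1/3\text{ for all }j\le n\}$. Assumption \ref{ass:n} implies $\md\le M_n\le N_n$. On $\Omega$ the inequality defining $\hM$ holds at $\md$ by (ii), and it fails for $M_n<M\le N_n$ by (i). Thus $\md\le\hM\le M_n$.

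Still on $\Omega$, let $j\le m\le M_n$. Then $\hl_j\ge1/n$ by (i), and $\lambda_j/\hl_j$ lies in $[3/4,3/2]$. So do $\widehat\Delta_m/\Delta_m$ and $\widehat\kappa_m/\kappa_m$, whence $|\widehat L_m-L_m|\le\log(3/2)/\log3\le L_m/2$ and $3/8\le\widehat\delta_m/\delta_m\le9/4$. Together with \eqref{id} this gives
\[
720\,\sigma_Y^2\eta\frac{\delta_m}n\le\hpen(m)\le4320\,\sigma_Y^2\eta\frac{\delta_m}n,\qquad
3\|\hb_m-\beta_m\|_\omega^2\le\frac{27}4\,\frac{\sigma_Y^2}n\,\Delta_m\sum_{j\le m}T_j^2 .
\]
As $\frac{27}4\cdot32\pi<720$, Lemma \ref{lem:det} with $m=\md$ and \eqref{dev} show that
\begin{equation}\label{good}
\Ex\|\hb_{\whm}-\beta\|_\omega^2\ind_\Omega\le3\|\beta-\beta_{\md}\|_\omega^2+C\,\frac{\sigma_Y^2}n\bigl(\eta\,\delta_{\md}+\eta\Sigma+\xi\delta_1\bigr).
\end{equation}

\paragraph{The risk on the complement.} A coordinate $j\le\whm$ with $\hl_j\ge1/n$ contributes \eqref{id} to the loss, and $\omega_j\le n$ because $\whm\le N_n$. Every other coordinate contributes $\omega_j[\beta]_j^2$. Therefore
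\[
\|\hb_{\whm}-\beta\|_\omega^2\le\rho+\sigma_Y^2n^2\sum_{j\le n}\lambda_jT_j^2 .
\]
A union bound, Markov's inequality and \eqref{MZ} with $k=10$ give $P(\Omega^c)\le C\xi n^{-4}$. With $k=8$ we get $\Ex T_j^8\le C\xi$. By H\"older's inequality $\Ex T_j^2\ind_{\Omega^c}\le(\Ex T_j^8)^{1/4}P(\Omega^c)^{3/4}\le C\xi n^{-3}$, and hence
\begin{equation}\label{bad}
\Ex\|\hb_{\whm}-\beta\|_\omega^2\ind_{\Omega^c}\le C\,\frac\xi n\bigl(\rho+\sigma_Y^2\Ex\|X\|^2\bigr).
\end{equation}
Since $\delta_1\ge1/\lambda_1\ge1/\Ex\|X\|^2$, the term $\rho$ in \eqref{bad} is at most $\delta_1\rho\Ex\|X\|^2$. Adding \eqref{good} and \eqref{bad}, and inserting \eqref{bias} and $\delta_{\md}/n\le c\,\omega_{\md}/\gamma_{\md}$, we arrive at \eqref{bound}.\hfill$\square$

\paragraph{Technical assertions.} The first lemma is deterministic and uses only \eqref{sel} and $\hpen\ge0$.

\begin{lem}\label{lem:det}
For every $m\le\hM$,
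\[
\|\hb_{\whm}-\beta\|_\omega^2\le3\|\beta-\beta_m\|_\omega^2+3\,\hpen(m)+\max_{k\le\hM}\bigl(3\|\hb_k-\beta_k\|_\omega^2-\hpen(k)\bigr)_+ .
\]
\end{lem}
\begin{proof}
Write $D_k:=\|\hb_k-\beta_k\|_\omega^2$, $B_k:=\|\beta-\beta_k\|_\omega^2$, $p_k:=\hpen(k)$, and $R$ for the maximum. Then $3D_k\le p_k+R$ for all $k\le\hM$. Now let $k=\whm$, so that the loss is $D_k+B_k$.

If $k\le m$, then \eqref{sel} gives $\|\hb_m-\hb_k\|_\omega^2\le p_m$. Hence $B_k-B_m=\|\beta_m-\beta_k\|_\omega^2\le2p_m+2(D_m-D_k)$, and $D_k+B_k\le B_m+2p_m+2D_m\le B_m+3p_m+R$.

If $k>m$, then \eqref{sel} gives $p_k-p_m\le\|\hb_k-\hb_m\|_\omega^2\le2D_k+2B_m$. With $3D_k\le p_k+R$ this yields $D_k\le2B_m+p_m+R$, and it remains to add $B_k\le B_m$.
\end{proof}

\begin{lem}\label{lem:dev}
Let $W^{(1)},\dots,W^{(n)}$ be independent copies of a centered random vector $W$ in $\R^m$ with $\Ex|W|^8<\infty$. Let $H,v>0$ satisfy $\Ex|W|^2\le H$ and $\Ex\langle z,W\rangle^2\le v$ for all unit vectors $z$. Then
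\[
\Ex\Bigl(\frac1n\Bigl|\sum_{i=1}^nW^{(i)}\Bigr|^2-8\pi H\Bigr)_+\le C\Bigl(v\,e^{-H/(4v)}+\frac{\Ex|W|^8}{n^2H^3}\Bigr).
\]
\end{lem}
\begin{proof}
The function $F(x):=(|x|^2/n-8\pi H)_+$ is convex and even. Take further copies $\widetilde W^{(i)}$ of $W$, standard normal variables $G_i$ and a standard normal vector $Z$ in $\R^m$, all independent. Jensen's inequality, the symmetry of $W^{(i)}-\widetilde W^{(i)}$ and $\sqrt{2\pi}\,\Ex|G_i|=2$ give
\begin{align*}
\Ex F\Bigl(\sum_iW^{(i)}\Bigr)&\le\Ex F\Bigl(\sum_i\sgn(G_i)(W^{(i)}-\widetilde W^{(i)})\Bigr)\\
&\le\Ex F\Bigl(2\sum_i\sgn(G_i)W^{(i)}\Bigr)\le\Ex F\Bigl(\sqrt{2\pi}\sum_iG_iW^{(i)}\Bigr).
\end{align*}
Given the $W^{(i)}$, the vector $n^{-1/2}\sum_iG_iW^{(i)}$ is centered normal with covariance matrix $\widehat A:=n^{-1}\sum_iW^{(i)}(W^{(i)})^t$, so it has the law of $\widehat A^{1/2}Z$. The last expectation therefore equals $2\pi\Ex(Z^t\widehat AZ-4H)_+$. Put $A:=\Ex WW^t$. Since $(x-H)_+\le x^4/H^3$,
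\[
(Z^t\widehat AZ-4H)_+\le(Z^tAZ-3H)_++H^{-3}\bigl(Z^t\widehat AZ-Z^tAZ\bigr)^4 .
\]
The eigenvalues $a_j$ of $A$ lie in $[0,v]$ and have sum at most $H$. From $x_+\le4ve^{x/(4v)}$ and $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$ we get
\[
\Ex(Z^tAZ-3H)_+\le4v\,e^{-3H/(4v)}\prod_j\Bigl(1-\frac{a_j}{2v}\Bigr)^{-1/2}\le4v\,e^{-H/(4v)}.
\]
Finally, given $Z$, the form $Z^t\widehat AZ$ is the average of the i.i.d.\ variables $\langle Z,W^{(i)}\rangle^2$, whose mean is $Z^tAZ$. By \eqref{MZ} with $k=4$,
\[
\Ex\bigl(Z^t\widehat AZ-Z^tAZ\bigr)^4\le Cn^{-2}\,\Ex\langle Z,W\rangle^8=105\,Cn^{-2}\,\Ex|W|^8 .
\]
The last three displays prove the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
We construct models indexed by $t$ that share $\eta$, $\xi$, $\delta_1$ and an upper bound on $\Sigma_0$, and whose risk at $\beta=0$ is too large.

\paragraph{The models.} Let $\omega\equiv1$, $\sigma=1$ and $\eta=64$. Fix an even integer $d$ with $\log d\ge3840\eta$, and put $q:=d+17$, $J:=\{18,\dots,q\}$ and $\rho:=1/(d+6)$. For $t\ge q+2$ let
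\[
\lambda_1=1,\qquad\lambda_j=\tfrac14\ \ (2\le j\le17),\qquad\lambda_j=t^{-1}\ \ (j\in J),\qquad\lambda_j=t^{-1}\lfloor j/2\rfloor^{-4}\ \ (j>q).
\]
Take an event $\mathcal A$ of probability $d^{-2}$, symmetric signs $s,s'$ and standard normal variables $G_j$, all independent. Let $\bar G:=d^{-1}\sum_{j\in J}G_j$. Put $V_j:=G_j$ for $j\notin J$, and
\[
V_j:=s\sqrt d\,\ind_{\mathcal A}+\frac{G_j-\bar G}{\sqrt{1-d^{-2}}}\,\ind_{\mathcal A^c}\quad(j\in J),\qquad
\varepsilon:=s'\Bigl(\sqrt d\,\ind_{\mathcal A}+\sqrt{\tfrac d{d+1}}\,\ind_{\mathcal A^c}\Bigr).
\]
The variables $\varepsilon,V_1,V_2,\dots$ are centered and orthonormal. Their fourth moments are at most $4$, and their $28$th moments are bounded in terms of $d$. As $\lambda_{2k}=\lambda_{2k+1}$, the function $X:=\sum_j\sqrt{\lambda_j}V_j\varphi_j$ is periodic and second order stationary, and $\Ex\|X\|^2\le1/\rho$. If $\|\beta\|^2\le\rho$, then $\sum_j\sqrt{\lambda_j}|[\beta]_j|\le1\le\sigma_Y$. By Minkowski's inequality, \eqref{mom} then holds with exponent $28$ and some $\xi=\xi(d)$. Moreover $\delta_1=1$. The first $17$ terms of $\Sigma_0$ are at most $4$. By \eqref{term} with $\tau_m=1$, the others are at most $(m+2)e^{-m/6}$, since this number is below one for $m\ge18$. So $\Sigma_0$ has a numerical upper bound $\Sigma$.

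\paragraph{Assumption \ref{ass:n} holds for all $n\ge2$.} Here $N_n=n$, which gives (iii), and $\Delta_m=\kappa_m=1/\lambda_m$. Either $M_n=1$, or $\lambda_{M_n}\ge M_n/\delta_{M_n}\ge2/n$; in both cases the first part of (i) holds. If $m>M_n$, then $\delta_m\ge n\vee8$. Also $2L_m\le\log\delta_m$, because either $L_m=1$, or $m\ge18$ and $L_m\le\frac12\log\kappa_m$. Hence
\[
\frac{\lambda_m}m=\frac{L_m}{\delta_m}\le\frac{\log\delta_m}{2\delta_m}\le\frac{\log n}{2n},
\]
which completes (i). For an integer $c\ge2$ let $\gamma_m:=c^{2m-2}/\delta_m$, and let $\md$ be the $m$ with $c^{2m-3}\le n<c^{2m-1}$. The first part of (ii) is immediate. The second is clear if $\md=1$. If $m=\md\ge2$, it follows from $\lambda_m/m\ge t^{-1}m^{-5}$ and $2(\log n)/n\le2n^{-1/2}\le2c^{3/2-m}$, provided $c$ exceeds some $c_0(t)$. Since $\delta_{m+1}/\delta_m$ is bounded in $m$, Assumption \ref{ass:reg} also holds once $c_0(t)$ is large enough.

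Suppose that \eqref{bound} were true with $K=K(\Sigma,\eta,\xi,\delta_1)$. Apply it at $\beta=0$ with $c=n$, so that $\md=2$ and $\gamma_2=n^2/8$. The estimator does not depend on $\gamma$, so we would obtain
\begin{equation}\label{contra}
\limsup_{n\to\infty}n\,\Ex\|\hb_{\whm}\|^2\le K',\qquad\text{with $K'$ independent of }t.
\end{equation}

\paragraph{A lower bound.} Let $\beta=0$, so that $Y=\varepsilon$. Fix $t$ and let $n\to\infty$. The event $\{\hM\ge q\}$ has probability tending to one, and on it \eqref{sel} gives
\[
n\|\hb_{\whm}\|^2\ge n\|\hb_q\|^2-n\,\hpen(q)\ge\Bigl(\sqrt{n/d}\,\sum_{j\in J}[\hb_q]_j\Bigr)^2-n\,\hpen(q).
\]
The last term converges in probability to $1920\eta\delta_q$, which is at most $dt\log t$ by the choice of $d$. The variable $\varepsilon\,d^{-1/2}\sum_{j\in J}V_j=ss'd^{3/2}\ind_{\mathcal A}$ has variance $d$. By the central limit theorem and Slutsky's lemma, the expression inside the square therefore converges in law to $\sqrt{dt}\,G_1$. Fatou's lemma yields
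\[
\liminf_{n\to\infty}n\,\Ex\|\hb_{\whm}\|^2\ge dt\,\Ex(G_1^2-\log t)_+\ge dt\,P(G_1^2\ge1+\log t).
\]
As $t\to\infty$ the right side grows like $\sqrt{t/\log t}$, which contradicts \eqref{contra}.\hfill$\square$

\begin{thebibliography}{14}

\bibitem[Barron et~al.(1999)]{BBM99}
A.~Barron, L.~Birg\'e, and P.~Massart.
Risk bounds for model selection via penalization.
\emph{Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem[Brunel et~al.(2013)]{BMR13}
E.~Brunel, A.~Mas, and A.~Roche.
Non-asymptotic adaptive prediction in functional linear models.
arXiv:1301.3017, 2013.

\bibitem[Brunel and Roche(2015)]{BR15}
E.~Brunel and A.~Roche.
Penalized contrast estimation in functional linear models with circular data.
\emph{Statistics}, 49, 2015. Preprint hal-00651399.

\bibitem[Cardot and Johannes(2010)]{CaJ10}
H.~Cardot and J.~Johannes.
Thresholding projection estimators in functional linear models.
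\emph{J. Multivariate Anal.}, 101:395--408, 2010.

\bibitem[Comte and Johannes(2009)]{CJ09}
F.~Comte and J.~Johannes.
Adaptive estimation in circular functional linear models.
arXiv:0908.3392, 2009.

\bibitem[Comte and Johannes(2012)]{CJ12}
F.~Comte and J.~Johannes.
Adaptive functional linear regression.
\emph{Ann. Statist.}, 40:2765--2797, 2012.

\bibitem[Einmahl and Li(2008)]{EL08}
U.~Einmahl and D.~Li.
Characterization of LIL behavior in Banach space.
\emph{Trans. Amer. Math. Soc.}, 360:6677--6693, 2008. arXiv:math/0608687.

\bibitem[Johannes(2009)]{J09}
J.~Johannes.
Nonparametric estimation in functional linear models with second order stationary regressors.
arXiv:0901.4266, 2009.

\bibitem[Johannes and Schwarz(2012)]{JS12}
J.~Johannes and M.~Schwarz.
Adaptive Gaussian inverse regression with partially unknown operator.
arXiv:1204.1226, 2012.

\bibitem[Laurent and Massart(2000)]{LM00}
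B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, Berlin, 1991.

\bibitem[Mollenhauer and Fiedler(2025)]{MF25}
M.~Mollenhauer and C.~Fiedler.
Fuk--Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions of heavy-tailed martingales.
arXiv:2512.10012, 2025.

\bibitem[Ramsay and Silverman(2005)]{RS05}
J.~Ramsay and B.~Silverman.
\emph{Functional Data Analysis}.
Springer, New York, second edition, 2005.

\bibitem[Talagrand(1996)]{T96}
M.~Talagrand.
New concentration inequalities in product spaces.
\emph{Invent. Math.}, 126:505--563, 1996.

\end{thebibliography}
\end{document}
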